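# NEARLY OPTIMAL BOUNDS ON THE TERMINATION TIME OF A PRIMAL-DUAL ALGORITHM FOR THE FERMAT-WEBER PROBLEM IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Michelot and Lefebvre proved that their primal-dual algorithm for the Fermat-Weber problem with polyhedral gauges stops after finitely many steps if the optimal set has an interior point. Under the same hypothesis, we bound the number of steps.

Consider $m$ equally weighted facilities in a space of fixed dimension. Suppose that the optimal set contains a ball of radius $r$, and that $D\ge r$ bounds the initial primal-dual distance to its centre. Let the dual unit balls agree with their tangent cones within distance $\delta$ of the dual solution. Then the algorithm stops after $O\big(mD^2/(r\delta)+(mD/r)\log(2mD/r)\big)$ steps, however many facets the gauges have. General weights and some nonpolyhedral gauges are also covered, and a smaller bound holds in the plane.

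In every dimension $n\ge2$, we construct problems with polyhedral norms that need $mD^2/(36r\delta)$ steps, for even $m\ge8$, $r\le D/6$ and $\delta\le D$. In this range the worst case is therefore determined up to one logarithmic factor.

*Key words*: Fermat-Weber problem, partial inverse method, Douglas-Rachford algorithm, polyhedral gauges, finite convergence, iteration complexity.

## 1. Introduction

The Fermat-Weber problem asks for a point of $\mathbb R^n$ minimizing a weighted sum of distances to $m$ facilities, each distance being measured by its own gauge. Michelot and Lefebvre [8] solved it by Spingarn's method of partial inverses [12], which is a form of the Douglas-Rachford algorithm [5]. Their main theorem [8, Theorem 4.1] states that, for polyhedral gauges, an exact primal-dual solution is reached in finitely many steps whenever the optimal set has nonempty interior. The proof is by contradiction and gives no estimate of the number of steps.

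Finite convergence of these methods has been studied in several settings:

- Spingarn [13] proved it for strictly feasible linear inequalities, and Lefebvre and Michelot [6] considered more general partial inverses. Bauschke, Dao, Noll and Phan [2] proved it under Slater's condition for an affine subspace and a locally polyhedral set, and for a hyperplane and an epigraph. These results are qualitative.

- Liang, Fadili and Peyré [7] bounded the time needed to identify active manifolds under a nondegeneracy condition. They obtained finite convergence for two locally polyhedral functions, one of which is differentiable at the solution. Peña, Vera and Zuluaga [10] derived linear rates from error bounds, and finite termination for a subspace and an orthant.

- Bauschke and Dao [1] and Dao, Dressler, Liao and Roshchina [3] bounded the termination time for certain pairs of cones in $\mathbb R^2$. This does not cover planar location problems, for which the iteration takes place in $\mathbb R^{2m}$.

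We bound the termination time $N$ under the hypotheses of [8]. Let the weights sum to one, and let $\omega$ be the smallest of them. With $r$, $D$, $\delta$ as in the abstract (see Section 2 for the definitions) and $\kappa=2D/(r\sqrt\omega)$, we prove

$$N=O\Big(\frac{D^2}{\omega r\delta}+n^2\,8^n\,\kappa\sqrt m\,\log\kappa\Big),\qquad\text{and}\qquad N=O\Big(\frac{D^2}{\omega r\delta}+(m+\kappa)\log\kappa\Big)\ \text{ if } n=2 .$$

For equal weights and $\delta\le D$, the first term is attained up to a constant factor. For fixed $n$ the second term is then at most a logarithmic factor larger. Thus the exponents of $m$, $r$ and $\delta$ in the worst case are identified.

From [13] and [2] we take the idea of testing the monotonicity inequalities on nonnegative combinations of iterates. To make it quantitative, we attach a combination to each of a succession of time intervals. A minimax argument for Hankel matrices lets us choose these combinations so that their dual parts fall into a few families of mutually obtuse vectors. This limits both the number of intervals and their lengths.

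The material is arranged as follows:

- Section 2 fixes the notation and the assumptions.
- Section 3 estimates the time needed to come close to the limit.
- Section 4 proves the bound in arbitrary dimension.
- Section 5 improves it in the plane.
- Section 6 gives the lower bound.
- Section 7 lists some questions left open.

## 2. Problem description and the algorithm

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad\sum_{a\in\mathscr A}\omega_a\gamma_a(x-a),$$

where $\mathscr A$ consists of $m$ points, $\omega_a>0$ and $\sum_a\omega_a=1$. Each $\gamma_a$ is the gauge of a compact convex neighbourhood of zero, whose polar is denoted by $B_a^0$. We put $\omega=\min_a\omega_a$ and write $\mathscr C$ for the optimal set.

The Euclidean norm of $\mathbb R^n$ is $|\cdot|$. The space $H=(\mathbb R^n)^m$ carries the scalar product $(u,v)=\sum_a\omega_a(u_a,v_a)$ and the associated norm $\|\cdot\|$. We identify $\mathbb R^n$ isometrically with the diagonal $A$ of $H$, and put $B=A^\perp=\{p:\sum_a\omega_ap_a=0\}$. Subscripts $A$ and $B$ denote orthogonal projections.

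From $x^0\in A$ and $p^0\in B$, the algorithm of [8] computes

$$p_a'^k=\mathrm{Proj}_{B_a^0}(x^k-a+p_a^k),\qquad x_a'^k=x^k+p_a^k-p_a'^k,\qquad x^{k+1}=(x'^k)_A,\qquad p^{k+1}=(p'^k)_B .$$

The first two formulae are equivalent to

$$x_a'^k+p_a'^k=x^k+p_a^k,\qquad p_a'^k\in\partial\gamma_a(x_a'^k-a). \tag{2.1}$$

We use the following known facts, valid for arbitrary gauges [4], [8, Theorems 2.1 and 3.1, Corollary 2.1].

- A point $x$ and a vector $\bar p\in B$ are primal and dual solutions if and only if $\bar p_a\in\partial\gamma_a(x-a)$ for all $a$.
- For a dual solution $\bar p$, we have $\mathscr C=\bigcap_a\mathscr C_a$, where $\mathscr C_a-a$ is the normal cone to $B_a^0$ at $\bar p_a$.
- The sequence $x^k$ converges to some $x^\infty\in\mathscr C$, and $p^k$ converges to a dual solution.

If $\mathscr C$ has an interior point $x$, each $\gamma_a$ is linear near $x-a$, so the dual solution $\bar p$ is unique. Let $T_a$ be the tangent cone to $B_a^0$ at $\bar p_a$, that is, the polar cone of $\mathscr C_a-a$. We make two assumptions throughout.

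**(H1)** The set $\mathscr C$ contains the closed ball with centre $x^*$ and radius $r>0$. The number $D\ge r$ satisfies $|x^0-x^*|^2+\|p^0-\bar p\|^2\le D^2$.

**(H2)** The number $\delta>0$ is such that $\bar p_a+g\in B_a^0$ for all $a$ and all $g\in T_a$ with $|g|\le\delta$.

**Remark 2.1.** For polyhedral gauges, (H2) is no restriction. One can take for $\delta$ the least distance from some $\bar p_a$ to the hyperplane of a facet of $B_a^0$ not containing $\bar p_a$. Some other gauges are also allowed, such as $\max\{|y_3|,(y_1^2+y_2^2)^{1/2}\}$, whose dual ball is a double cone.

We put
$$\kappa=\frac{2D}{r\sqrt\omega},\qquad\text{so that}\quad \kappa\ge 2/\sqrt\omega\ge2\sqrt m .$$
The *termination time* $N$ is the least $k$ with $x^k=x^\infty$ and $p^k=\bar p$. The iterates are constant from then on. Logarithms are to base 2, and all constants implied by $O(\cdot)$ are absolute.

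## 3. The approach to the limit

In Sections 3 to 5 we translate the problem so that $x^\infty=0$. Put

$$u^k=p'^k-\bar p,\qquad v^k=x'^k,\qquad d^k=x^k-x^{k+1},\qquad b^{k-1}=p^k-\bar p,\qquad z^k=x^k+b^{k-1},$$

and $\rho_k=\|z^k\|$. Then $d^k\in A$, $b^k\in B$, and the update rules read

$$u^k=d^k+b^k,\qquad v^k=x^{k+1}+b^{k-1}-b^k,\qquad z^k=u^k+v^k. \tag{3.1}$$

**Lemma 3.1.** *For all $a$, $k$ and $y\in\mathscr C_a$,*
$$(u_a^k,v_a^k-y)\ge\delta\,\mathrm{dist}(v_a^k,\mathscr C_a)\ge0. \tag{3.2}$$
*If $|u_a^k|<\delta$, then $v_a^k\in\mathscr C_a$ and $u_a^k$ is normal to $\mathscr C_a$ at $v_a^k$.*

**Proof.** Write $u,v$ for $u_a^k,v_a^k$, and let $w$ be the projection of $v$ onto $\mathscr C_a$. Let $g=(v-w)/|v-w|$, or $g=0$ if $v=w$. Since $\mathscr C_a-a$ is a cone, $g\in T_a$ and $(g,v-a)=|v-w|$. By (H2) and (2.1),
$$(\bar p_a+\delta g,v-a)\le\gamma_a(v-a)=(\bar p_a+u,v-a).$$
Hence $\delta|v-w|\le(u,v-a)$. As $u\in T_a$, we have $(u,y-a)\le0$, which gives (3.2). If $|u|<\delta$, the choice $y=w$ forces $v=w$, and (3.2) then says that $u$ is normal at $v$. ∎

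By (3.1), for $y\in A$ we have $(u^k,v^k-y)=(z^k-z^{k+1},z^{k+1}-y)$, and so

$$2(u^k,v^k-y)\le\|z^k-y\|^2-\|z^{k+1}-y\|^2. \tag{3.3}$$

For $y\in\mathscr C$ the left side is nonnegative. Thus $\rho_k$ is nonincreasing, $\|z^k-x^*\|\le D$, $|x^*|\le D$ and $\rho_0\le2D$. Taking $y=0$, we also get

$$\|u^k\|^2+\|v^k\|^2\le\rho_k^2,\qquad\sum_{j\ge k}(u^j,v^j)\le\tfrac12\rho_k^2. \tag{3.4}$$

Applying (3.2) at the points of the ball in (H1) gives $r|u_a^j|\le(u_a^j,v_a^j-x^*)$. Summing (3.3) with $y=x^*$ therefore yields

$$\sum_{j\ge k}\sum_a\omega_a|u_a^j|\le\frac{\|z^k-x^*\|^2-|x^*|^2}{2r}\le\frac{D\rho_k}{r},\qquad\text{whence}\qquad\sum_{j\ge k}\|u^j\|\le\tfrac12\kappa\rho_k. \tag{3.5}$$

**Lemma 3.2.** *For every $I\ge0$,*
$$\sum_{k>I}\rho_k^2\le\Big(3\kappa+\frac{D\rho_I}{\omega r\delta}\Big)\rho_I^2 .$$

**Proof.** Let $k\ge I$ and $S=\sum_{j>k}u^j=x^{k+1}+\sum_{j>k}b^j$. By (3.5), $|S_a|\le D\rho_I/(\omega r)$ for all $a$. Let $w_a$ be the projection of $v_a^k$ onto $\mathscr C_a$. Inequality (3.2) gives
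$$(u^j,w)\le(u^j,v^j)\quad\text{for all }j,\qquad\sum_a\omega_a|v_a^k-w_a|\le(u^k,v^k)/\delta .$$
With (3.4), we obtain
$$(S,v^k)=(S,w)+(S,v^k-w)\le\tfrac12\rho_{k+1}^2+\frac{D\rho_I}{\omega r\delta}(u^k,v^k).$$
On the other hand, by (3.1),
$$(S,v^k)=\rho_{k+1}^2-\|b^k\|^2+\sum_{j>k}(b^j,b^{k-1}-b^k).$$
Summing over $k\ge I$ and using (3.4) again,
$$\tfrac12\sum_{k>I}\rho_k^2\le\sum_{k\ge I}\|b^k\|^2-\sum_{j>I}(b^j,b^{I-1}-b^{j-1})+\frac{D\rho_I^3}{2\omega r\delta}.$$
Every $b^j$ with $j\ge I-1$ has norm at most $\rho_I$. The two sums on the right therefore contribute at most $3\rho_I\sum_{j\ge I}\|u^j\|\le\frac32\kappa\rho_I^2$. ∎

**Lemma 3.3.** *There exist a unit vector $e\in\mathbb R^n$ and an index*
$$k_1=O\Big(\frac{D^2}{\omega r\delta}+\kappa\log\kappa\Big)$$
*such that, with $\tau=\lceil13\kappa\rceil$ and $h_k=(e,x^k)$, the following hold for all $j,k\ge k_1$:*

(i) $\rho_{k+\tau}\le\rho_k/2$;

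(ii) *$v_a^k\in\mathscr C_a$, the vector $u_a^k$ is normal to $\mathscr C_a$ at $v_a^k$, and every such normal $g$ satisfies $|g|\le\kappa\sqrt\omega\,(e,g)$;*

(iii) *$\|u^k\|\le\kappa(e,d^k)$, the sequence $h_k$ is nonincreasing, $0\le h_k\le\rho_k$, $|x^k|\le\kappa h_k$ and $\rho_{k+1}\le\kappa h_k$;*

(iv) $(u^j,v^k)\le\kappa\,(e,d^j)\,\rho_{\max(j,k)}$.

**Proof.** By Lemma 3.2 and the monotonicity of $\rho_k$,
$$\rho_{I+t}\le\rho_I/2\qquad\text{whenever}\qquad t\ge12\kappa+4D\rho_I/(\omega r\delta). \tag{3.6}$$
Hence $\rho_k\le2^{1-l}D$ after at most $l(12\kappa+1)+16D^2/(\omega r\delta)$ steps. Let $k_1$ be the first index with $\rho_{k_1}\le\frac12\sqrt\omega\min(r,\delta)$. It is reached with $l=\lceil\log(2\kappa\max(1,r/\delta))\rceil$. Since $\kappa r/\delta\le2D^2/(\omega r\delta)$, the bound on $k_1$ follows. Statement (i) follows from (3.6).

For $k\ge k_1$, (3.4) gives $|u_a^k|\le\delta/2$ and $|v_a^k|\le r/2$, so Lemma 3.1 applies. If $g$ is normal to $\mathscr C_a$ at $v_a^k$, then $(g,x^*)+r|g|\le(g,v_a^k)\le r|g|/2$. This proves (ii) with $e=-x^*/|x^*|$. If $x^*=0$, it gives $g=0$, and any $e$ will do.

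By (ii),
$$\|u^k\|\le\omega^{-1/2}\sum_a\omega_a|u_a^k|\le\kappa(e,d^k).$$
Since $x^k=\sum_{j\ge k}d^j$, both $|x^k|$ and $\rho_{k+1}\le|x^{k+1}|+\|b^k\|$ are at most $\sum_{j\ge k}\|u^j\|\le\kappa h_k$. This gives (iii).

For $k\ge j$, (iv) follows from (iii) and $\|v^k\|\le\rho_k$. For $k<j$, (ii) gives $(u^j,v^k)\le(u^j,v^j)$, and we are back to the previous case. ∎

## 4. Finite convergence in fixed dimension

We begin with a lemma on arbitrary finite sequences of vectors.

**Lemma 4.1.** *Let $\nu\ge0$, $Q=2^\nu$ and $y_1,\dots,y_{Q+1}\in\mathbb R^\nu$. There are $\mu_1,\dots,\mu_Q\ge0$, not all zero, such that $\sum_s\mu_sy_s$ and $\sum_s\mu_sy_{s+1}$ lie in the same closed orthant.*

**Proof.** We argue by induction, the case $\nu=0$ being trivial. Let $f_s$ be the last coordinate of $y_s$, and let $M$ be the matrix $(f_{i+j-1})$ of order $Q/2+1$. By the minimax theorem there is a probability vector $\lambda$ with $M\lambda\ge0$ or $\lambda^{\mathsf T}M\le0$. As $M$ is symmetric, the entries of $M\lambda$ are either all nonnegative or all nonpositive.

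These entries are the last coordinates of the vectors
$$y_i'=\sum_j\lambda_jy_{i+j-1},\qquad1\le i\le Q/2+1 .$$
Apply the induction hypothesis to the other coordinates of the $y_i'$, obtaining coefficients $\mu_i'$. Then $\mu_s=\sum_{i+j-1=s}\mu_i'\lambda_j$ has the required property. ∎

We now cut the time after $k_1$ into blocks. Put
$$Q=2^{n-1},\qquad q=2Q+2,\qquad G=\lceil c_0Q\log(\kappa Q)\rceil,\qquad\Delta=2\big(q+1+\tau\lceil G+\log\kappa\rceil\big)+1 .$$
Then $\Delta=O(\kappa G)$. We can therefore fix the absolute constant $c_0\ge1$ so large that

$$8\kappa^2(2\Delta)^{2Q+1}\le2^G. \tag{4.1}$$

Let $t_0=k_1$. As long as $h_{t_l+q}>0$, let $t_{l+1}$ be the least $k\ge t_l$ with
$$h_k\le2^{-G}h_{t_l+q}.$$
The interval $[t_l,t_{l+1})$ is *block $l$*. By Lemma 3.3(i) and (iii),
$$q<t_{l+1}-t_l\le(\Delta-1)/2 .$$
If the construction stops at $t_L$, then $h_{t_L+q}=0$, and $N\le t_L+q+1$ by Lemma 3.3(iii). We call block $l$ *regular* if $t_{l+2}$ is defined. Only the last block, if there is one, fails to be regular.

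Fix an orthonormal basis of $e^\perp\subset\mathbb R^n$. It divides $e^\perp$ into $Q$ closed orthants.

**Lemma 4.2.** *To each regular block $l$ one can attach $\eta^l,\xi^l\in A$ and $\zeta^l\in B$ such that:*

(i) *$(e,\eta^l)=1$, $(e,\xi^l)>0$ and $\|\zeta^l\|\le\kappa$;*

(ii) *the projections of $\eta^l$ and $\xi^l$ onto $e^\perp$ lie in the same closed orthant;*

(iii) $t_{l+1}-t_l=O\big(QG\,(1+(e,\xi^l)^{1/2})\big)$;

(iv) *$(\eta^{l'},\xi^l)+(\zeta^{l'},\zeta^l)\le\frac12(e,\xi^l)$ for every regular block $l'\ge l+3$.*

**Proof.** Between the times $t_l+q$ and $t_{l+1}-1$, the sequence $h_k$ decreases by a factor less than $2^G$. Put $T=\lfloor(t_{l+1}-t_l-q-1)/G\rfloor$. Among $G$ consecutive intervals of length $T$, one has a decrease by a factor at most 2. So there is an index $i$ in block $l$ with

$$h_{i+T}\ge h_i/2. \tag{4.2}$$

For $1\le s\le Q+1$ define
$$\eta_s=\sum_{j>i}\binom{j-i-1}{2s-1}d^j,\qquad\zeta_s=\sum_{j>i}\binom{j-i-1}{2s-1}b^j,\qquad V_s=\sum_{k>i}\binom{k-i-1}{2s}v^k .$$
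These series converge absolutely by Lemma 3.3(i). The vector $\eta_s+\zeta_s$ is a nonnegative combination of the $u^j$ with $j>i$, and

$$(e,\eta_s)\ge h_{i+2s}\ge h_{t_{l+1}+q}>0. \tag{4.3}$$

Substitute (3.1) and $x^{k+1}=\sum_{j>k}d^j$ into $V_s$. Summation of binomial coefficients in the $A$-component, and summation by parts in the $B$-component, give

$$V_s=\eta_{s+1}+\zeta_s\qquad(1\le s\le Q). \tag{4.4}$$

Apply Lemma 4.1 to the projections of $\eta_1,\dots,\eta_{Q+1}$ onto $e^\perp$, and put
$$\eta^l=\sum_{s\le Q}\mu_s\eta_s,\qquad\xi^l=\sum_{s\le Q}\mu_s\eta_{s+1},\qquad\zeta^l=\sum_{s\le Q}\mu_s\zeta_s ,$$
with $\mu$ scaled so that $(e,\eta^l)=1$. Then (ii) holds, and (i) follows from (4.3) and Lemma 3.3(iii).

For (iii) we may assume $T\ge4Q+2$. By (4.2), the indices $j\ge i+T$ carry at least half of the sum $h_i=\sum_{j\ge i}(e,d^j)$ of nonnegative terms. The binomial coefficients are nondecreasing in $j$, so these indices also carry at least half of $(e,\eta_s)$. For $t\ge T-1$ and $s\le Q$,
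$$\binom t{2s+1}\Big/\binom t{2s-1}=\frac{(t-2s+1)(t-2s)}{2s(2s+1)}\ge\Big(\frac T{6Q}\Big)^2 .$$
Thus $(e,\eta_{s+1})\ge T^2(e,\eta_s)/(72Q^2)$ for every $s\le Q$, and so $(e,\xi^l)\ge T^2/(72Q^2)$. Since $t_{l+1}-t_l\le G(T+1)+q+1$, this proves (iii).

For (iv), put $J=t_{l+2}+1$. We have $J-i\le\Delta$ and $\tau\le\Delta$. By Lemma 3.3(i), for $j\ge J$ and $k>i$,
$$\rho_{\max(j,k)}\le4\rho_J\,2^{-(k-i)/\Delta}.$$
For $s\le Q$ we also have
$$\sum_{t\ge1}\binom{t-1}{2s}2^{-t/\Delta}=(2^{1/\Delta}-1)^{-(2s+1)}\le(2\Delta)^{2Q+1}.$$
Lemma 3.3(iv) then gives $(u^j,V_s)\le4\kappa(2\Delta)^{2Q+1}\rho_J\,(e,d^j)$. By Lemma 3.3(iii) and (4.3),
$$\rho_J\le\kappa h_{t_{l+2}}\le\kappa2^{-G}h_{t_{l+1}+q}\le\kappa2^{-G}(e,\eta_{s+1}).$$
In view of (4.1), we obtain $(u^j,V_s)\le\frac12(e,d^j)(e,\eta_{s+1})$. Multiplying by $\mu_s$, summing, and using (4.4),
$$(u^j,\xi^l+\zeta^l)\le\tfrac12(e,d^j)(e,\xi^l)\qquad\text{for all }j\ge J .$$
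If $l'\ge l+3$, then $\eta^{l'}+\zeta^{l'}$ is a nonnegative combination of such vectors $u^j$, and $(e,\eta^{l'})=1$. This proves (iv). ∎

**Lemma 4.3.** *There are at most $3Qmn$ regular blocks, and their total length is $O(nQ^2G\kappa\sqrt m)$.*

**Proof.** Assign to each regular block an orthant as in Lemma 4.2(ii). Sort the blocks into $3Q$ classes according to this orthant and to the residue of $l$ modulo 3. If $l<l'$ are in the same class, then
$$(\eta^{l'},\xi^l)\ge(e,\eta^{l'})(e,\xi^l)=(e,\xi^l).$$
By Lemma 4.2(iv),

$$(\zeta^{l'},\zeta^l)\le-\tfrac12(e,\xi^l)<0. \tag{4.5}$$

A Euclidean space of dimension $d$ contains at most $d+1$ vectors with pairwise negative scalar products; see [11]. As $\dim B=n(m-1)$, each class has at most $mn$ members.

The next step is a margin argument of the kind used for the perceptron [9]. Suppose that $j\ge2$ blocks of one class satisfy $(e,\xi^l)\ge\alpha$. Summing over these blocks, we get from (4.5)
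$$0\le\Big\|\sum\zeta^l\Big\|^2\le j\kappa^2-\tfrac12j(j-1)\alpha .$$
So the $j$-th largest value of $(e,\xi^l)$ in the class is at most $2\kappa^2/(j-1)$. We bound the length of the block with the largest value by $\Delta$, and use Lemma 4.2(iii) for the others. The total length of the class is at most
$$\Delta+\sum_{j=2}^{mn}O\Big(QG\Big(1+\frac{\kappa}{\sqrt{j-1}}\Big)\Big)=O\big(QG(mn+\kappa\sqrt{mn})\big).$$
Since $\sqrt m\le\kappa$, this is $O(nQG\kappa\sqrt m)$. ∎

**Theorem 4.1.** *Under* (H1) *and* (H2), *the algorithm terminates and*
$$N=O\Big(\frac{D^2}{\omega r\delta}+n^2\,8^n\,\kappa\sqrt m\,\log\kappa\Big).$$
*In particular, such a bound holds for every starting point when the gauges are polyhedral and $\operatorname{int}\mathscr C\ne\emptyset$.*

**Proof.** By Lemma 4.3 the construction of the blocks stops. Hence $N$ is at most the sum of $k_1$, the total length of the regular blocks, and $\Delta+q+1$. It remains to use Lemmas 3.3 and 4.3, together with $Q^2G=O(n8^n\log\kappa)$. The last assertion follows from Remark 2.1. ∎

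## 5. The planar case

In this section $n=2$, so that $Q=2$ and $G=O(\log\kappa)$. We show that all but a bounded number of blocks are short.

Each $\mathscr C_a$ is a sector with opening strictly between $0$ and $\pi$. It has two sides, whose outer unit normals are linearly independent. For $k\ge k_1$, the vector $u_a^k$ is in a unique way a nonnegative combination of these normals. We call a side *active at time $k$* if its coefficient is positive. In that case $v_a^k$ lies on the side, and its normal $g$ satisfies $(e,g)\ge1/\kappa$ by Lemma 3.3(ii). The *exit time* of a side is the supremum of the times at which it is active, or $-\infty$ if there are none.

The ray through $e$ divides the half-plane $\{(e,\cdot)\ge0\}$ into two closed quadrants. For each quadrant, consider the sides that are active at some time and have their normal in that quadrant. If there are any, choose one with the largest exit time and call it *leading*. A side is *marked* if it is leading or belongs to the same sector as a leading side. There are at most four marked sides.

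**Lemma 5.1.** *Let $l$ be a regular block, $I=t_l+q$ and $J=t_{l+2}+1$. If no marked side has its exit time in $[I,J)$, then $t_{l+1}-t_l=O(\log\kappa)$.*

**Proof.** Call a marked side *live* if its exit time is at least $J$. The other marked sides are inactive from time $I$ on. Since $h_I>0$, some leading side is live.

We claim that there is a unit vector $g=\lambda_1g_1+\lambda_2g_2$ with the following properties. Each $g_s$ is the normal of a live side of some sector $\mathscr C_{a_s}$, the coefficients satisfy $\lambda_s\ge0$ and $\lambda_1+\lambda_2\le\kappa$, and for all $k\ge I$,

$$X_k:=(g,x^k)\ge h_k/\kappa,\qquad W_k:=\sum_s\lambda_s(g_s,u_{a_s}^k)\ge0. \tag{5.1}$$

Suppose first that some sector $\mathscr C_a$ has two live sides whose normals form an obtuse angle. These normals lie in different quadrants, so $g=e$ is a nonnegative combination of them. Then $X_k=h_k$ and $W_k=(e,u_a^k)\ge0$.

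Otherwise, the normal of each live leading side has a nonnegative scalar product with $u_a^k$ for all $k\ge I$, where $\mathscr C_a$ is its sector. If both quadrants have a live leading side, we again take $g=e$, written as a combination of their normals. If only one does, we take its normal for $g$. In that case all normals active from time $I$ on lie in this quadrant. So does $x^k=\sum_{j\ge k}d^j$, and therefore $X_k\ge(e,g)h_k\ge h_k/\kappa$.

In each case $\lambda_1+\lambda_2\le\kappa$, because $(e,g_s)\ge1/\kappa$. The claim is proved.

Put $\sigma=\kappa^2\rho_J$. For $j\ge J$, (3.4) gives $|u_a^j|,|v_a^j|\le\kappa\rho_J$. Hence $W_J\le\sigma$. Moreover, a live side contains some $v_{a_s}^j$ with $j\ge J$, so $(g_s,y)\le\kappa\rho_J$ for all $y\in\mathscr C_{a_s}$. By (3.1),
$$v_a^k=2x^k-x^{k-1}+u_a^{k-1}-u_a^k .$$
Taking $y=v_{a_s}^k$ and writing $Y_k=X_k-W_k$, we obtain

$$Y_k+X_k\le Y_{k-1}+\sigma\qquad(k>I). \tag{5.2}$$

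Since $Y_k\le X_k$ and $X_I\le\kappa h_I$, it follows that $Y_k\le2^{I-k}\kappa h_I+\sigma$. For $I\le k<J$, sum (5.2) from $k+1$ to $J$ and use $Y_J\ge-\sigma$ and (5.1):
$$h_{k+1}\le\kappa X_{k+1}\le\kappa^22^{I-k}h_I+\kappa(\Delta+2)\sigma .$$
As $\rho_J\le\kappa h_{t_{l+2}}\le\kappa4^{-G}h_I$, (4.1) shows that the last term is at most $2^{-G-1}h_I$.

Now take $k=I+G+1+\lceil2\log\kappa\rceil$. Either $k\ge J$, or $h_{k+1}\le2^{-G}h_I$. In both cases $t_{l+1}\le k+1$. ∎

**Theorem 5.1.** *If $n=2$ and* (H1), (H2) *hold, then*
$$N=O\Big(\frac{D^2}{\omega r\delta}+(m+\kappa)\log\kappa\Big).$$

**Proof.** There are $O(m)$ blocks by Lemma 4.3. Each time belongs to at most two of the intervals $[I,J)$ of Lemma 5.1. So, apart from the last block and at most eight others, every block has length $O(\log\kappa)$. The exceptional blocks have length at most $\Delta=O(\kappa\log\kappa)$. Adding $k_1$ and $q+1$ gives the result. ∎

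## 6. A lower bound

The first term in Theorems 4.1 and 5.1 cannot be improved, even if one asks only for an optimal location.

**Theorem 6.1.** *Let $n\ge2$, let $m\ge8$ be even, and let $0<r\le D/6$ and $0<\delta\le D$. There exist a problem with $m$ equally weighted facilities and polyhedral norms, and a starting point, satisfying* (H1) *and* (H2) *with these parameters, such that*
$$x^k\notin\mathscr C\qquad\text{for all}\quad k<\frac{mD^2}{36\,r\delta}.$$

**Proof.** If the facilities, the dual balls and the starting point are multiplied by a common factor, so are the iterates. We may therefore take $D=3$. Put $\varepsilon=2r\le1$. Let $f_1,\dots,f_n$ be the standard basis, let $w=f_3+\dots+f_n$ (with $w=0$ if $n=2$), and define
$$g_\pm=\pm f_1+\varepsilon f_2,\qquad g_\pm'=\mp\varepsilon f_1+f_2,\qquad s_\pm=-g_\pm+g_\pm'+w,$$
$$\gamma_\pm(y)=\frac\delta2\Big(|(g_\pm,y)|+|(g_\pm',y)|+\sum_{i\ge3}|y_i|\Big).$$
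The dual balls of these two norms are rectangular boxes with edges of length at least $\delta$. So (H2) holds at each of their vertices.

We use the following $m$ distinct facilities:

- $a_\pm=-3(g_\pm'+w)$, with norm $\gamma_\pm$ and $\bar p_{a_\pm}=\frac\delta2s_\pm$;
- $3s_\pm$, with norm $\gamma_\pm$ and $\bar p_{3s_\pm}=-\frac\delta2s_\pm$;
- $\pm ts_+$ for $t=4,\dots,m/2+1$, with norm $\gamma_+$ and $\bar p_{\pm ts_+}=\mp\frac\delta2s_+$.

The vectors $\bar p_a$ sum to zero. On the ball $|x|\le2$, each function $\gamma_a(x-a)$ with $a\ne a_\pm$ is affine with gradient $\bar p_a$. On the same ball,
$$\gamma_\pm(x-a_\pm)=(\bar p_{a_\pm},x-a_\pm)+\delta\max\{(g_\pm,x),0\}.$$
Hence $\bar p$ is a dual solution, and within this ball $\mathscr C$ is the wedge defined by $(g_+,x)\le0$ and $(g_-,x)\le0$. In particular, $\mathscr C$ contains the ball with centre $x^*=-f_2$ and radius $r$.

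Define $u\in H$ by $u_{a_\pm}=\delta g_\pm$, with all other components zero. Its projection onto $A$ is $d=(2\delta\varepsilon/m)f_2$. Start from $x^0=f_2$ and $p^0=\bar p+u-d$. Then
$$|x^0-x^*|^2+\|p^0-\bar p\|^2\le4+4\delta^2/m\le9,$$
so (H1) holds.

For every $x$ on the segment $[0,f_2]$ and every $a$, we have $\bar p_a+u_a\in\partial\gamma_a(x-a)$. Suppose that $p^k=p^0$ and that $x^k-d$ lies on this segment. Then (2.1) is solved by $p'^k=\bar p+u$ and $x'^k=x^k-d$, so that $p^{k+1}=p^0$ and $x^{k+1}=x^k-d$. By induction,
$$x^k=(1-2k\delta\varepsilon/m)f_2\qquad\text{for }k\le m/(2\delta\varepsilon).$$
This point is outside $\mathscr C$ as long as $k<m/(2\delta\varepsilon)=mD^2/(36r\delta)$. ∎

**Corollary 6.1.** *Fix $n\ge2$ and let $m,r,\delta,D$ be as in Theorem* 6.1. *Let $N^*$ be the largest termination time over all equally weighted problems with polyhedral gauges and all starting points satisfying* (H1) *and* (H2). *Then, with $c_n$ depending only on $n$,*
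$$\frac1{36}\,\frac{mD^2}{r\delta}\le N^*\le c_n\,\frac{mD^2}{r\delta}\Big(1+\frac\delta D\log\kappa\Big).$$
*If $n=2$ and $\log\kappa\le(D/\delta)\min(\sqrt m,D/r)$, then $N^*$ lies between two absolute constant multiples of $mD^2/(r\delta)$.*

**Proof.** Put $\omega=1/m$ and $\kappa=2\sqrt m\,D/r$ in Theorems 4.1 and 5.1, and compare with Theorem 6.1. ∎

## 7. Concluding remarks

In fixed dimension, the bound on the number of steps is nearly linear in the number of equally weighted facilities and in $1/r$. It depends on the shape of the gauges only through the parameters in (H1) and (H2). Some interiority assumption is needed, as the counterexample in [8, Section 4] shows.

We do not know whether the logarithmic factor in Corollary 6.1 can be removed. The factor $8^n$ comes from Lemma 4.1 and from the sorting by orthants, and we make no claim that it is necessary. When $\delta$ is much larger than $D$, the second term of Theorem 4.1 dominates. Theorem 5.1 improves that term in the plane, and we leave open whether a similar improvement holds for $n\ge3$.
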